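# A Memory Staircase for Swap Regret in the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Garg, Wang, Woodruff, and Zhou recently showed that polylogarithmic memory suffices to compete with the best expert in every sliding window. We determine how much memory it takes to keep the swap regret small as well. Suppose there are $n$ experts, $T=n^\tau$ days, a window of $W=n^w$ days, and $n^\beta$ bits of memory, where $w\le\tau$ are sufficiently large constants. For every integer $s\ge1$ and every $\beta\in(1-\frac1s,\,1-\frac1{s+1})$, we prove that the optimal swap regret among algorithms with nontrivial sliding-window regret is
$$\Theta\!\left(\frac{T}{w\,\tau^{s-1}}\right).$$
The adversary is oblivious. The algorithm makes one query per day, while the lower bound allows all $n$. Thus the rate changes only at the infinitely many memory thresholds $n^{1/2},n^{2/3},n^{3/4},\dots$. Taking $W=T$ shows that average swap regret $\varepsilon$ takes $n^{\Theta(\varepsilon^{-1/s})}$ days in the streaming model. Below the first threshold, nontrivial regret on windows of polynomial length forces swap regret $\Omega(T)$, however long the horizon is.

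## 1 Introduction

In online learning with experts, an algorithm follows one of $n$ experts on each of $T$ days. On day $t$ it plays an expert $i_t$, earns a reward $r^t(i_t)\in[0,1]$ (one minus the loss), and observes the rewards of the experts it queries. With one query it sees only its own reward, and with $n$ queries it has full information. The rewards are worst-case but fixed in advance. For an interval $\mathcal I$ of days and a map $\phi:[n]\to[n]$, write
$$\mathrm{Reg}(\mathcal I,\phi)=\sum_{t\in\mathcal I}\big(r^t(\phi(i_t))-r^t(i_t)\big).\tag{1}$$
Ordinary regret takes $\mathcal I$ to be the whole horizon and maximizes over constant maps.

Multiplicative weights achieves regret $O(\sqrt{T\log n})$ with one counter per expert [FS97]. Srinivas, Woodruff, Xu, and Zhou [SWXZ22] asked what is possible with only $S$ bits. After progress in [PZ23, ACNS23], Peng and Rubinstein [PR23] obtained regret $\tilde O(\sqrt{nT/S})$, which nearly matches the lower bound of [SWXZ22]. For ordinary regret, then, memory has a smooth effect and never changes the rate in $T$.

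**The sliding window model.** When recent days matter most, one maximizes (1) over constant maps and all windows of $W$ consecutive days. Braverman, Garg, Wang, Woodruff, and Zhou [BGW+26] initiated the study of this *sliding-window regret* under memory constraints. With two queries per day and polylogarithmic memory, they obtain regret $\sqrt{n|\mathcal I|}\,\mathrm{polylog}(T)$ on every interval, matching the linear-memory algorithm of [LZC+24] up to logarithmic factors. With one query they obtain ordinary regret $\tilde O(nT^{2/3})$, and Xing et al. [XWH+26] have since reported $\tilde O(\sqrt{nT})$. These results raise the question of how far the guarantee can be strengthened before an algorithm with few queries has to pay in memory.

**Swap regret.** The other standard strengthening of (1) maximizes over all maps $\phi$. This is *swap regret*, the guarantee that leads repeated play to correlated equilibria [HM00, BM07]. Blum and Mansour [BM07] achieve swap regret $O(\sqrt{nT\log n})$ with $n^2$ counters. Dagan, Daskalakis, Fishelson, and Golowich [DDFG24] and Peng and Rubinstein [PR24] achieve swap regret $\varepsilon T$ for mixed strategies after $(\log n/\varepsilon)^{O(1/\varepsilon)}$ days, with $O(n/\varepsilon)$ counters. Both papers also prove lower bounds, and that of [PR24] is $\Omega(\min\{T/\log T,\sqrt{n^{1-o(1)}T}\})$. These bounds do not restrict memory. We are not aware of a published memory–regret trade-off for swap regret.

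### 1.1 Our Contributions

Call an algorithm *$W$-responsive* if, on every reward sequence, its expected regret to each fixed expert on each fixed window of $W$ days is at most $W/4$. This is a very weak sliding-window guarantee. Throughout, $2\le W\le T$ and
$$w=\max\{1,\log_nW\},\qquad \tau=\max\{1,\log_nT\}.$$

Our first result is an algorithm whose rate improves whenever the memory passes $n^{1-1/s}$ for an integer $s$.

**Theorem 1.** *Fix an integer $s\ge1$ and $\beta>1-\frac1s$. There is a constant $C_0=C_0(s,\beta)$ such that the following holds for every constant $\tau_{\max}$ and all sufficiently large $n$. If $n^{C_0}\le W\le T\le n^{\tau_{\max}}$, there is a single-query algorithm with $n^\beta$ bits of memory whose sliding-window regret is $o(W)$ with high probability and whose expected swap regret is at most $C_0T/(w\tau^{s-1})$.*

Our second result shows that nothing better is possible until the next threshold.

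**Theorem 2.** *Fix an integer $s\ge1$ and $\beta<1-\frac1{s+1}$. There is a constant $c_0=c_0(s,\beta)>0$ such that the following holds for all sufficiently large $n$. If $w\tau^{s-1}\le n^{c_0}$, every $W$-responsive algorithm with $n^\beta$ bits of memory has expected swap regret at least $c_0T/(w\tau^{s-1})$ on some fixed reward sequence, even with full information.*

An algorithm with expected swap regret at most $T/4$ is automatically $T$-responsive. Setting $W=T$ therefore gives a statement about the streaming model with no side condition.

**Corollary 3.** *Fix $\beta\in(1-\frac1s,1-\frac1{s+1})$. For every sufficiently small constant $\varepsilon>0$ and all sufficiently large $n$, the least horizon $T$ at which an $n^\beta$-bit algorithm can guarantee expected swap regret $\varepsilon T$ is $n^{\Theta(\varepsilon^{-1/s})}$. This holds for every number of queries from $1$ to $n$.*

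The first three steps are as follows. The hidden constants depend only on $\beta$.

| Memory $n^\beta$ | Optimal swap regret with window $W$ | Days to reach swap regret $\varepsilon T$ |
|---|---|---|
| $0<\beta<1/2$ | $\Theta(T/w)$ | $n^{\Theta(1/\varepsilon)}$ |
| $1/2<\beta<2/3$ | $\Theta(T/(w\tau))$ | $n^{\Theta(1/\varepsilon^{1/2})}$ |
| $2/3<\beta<3/4$ | $\Theta(T/(w\tau^2))$ | $n^{\Theta(1/\varepsilon^{1/3})}$ |

The first step extends down to polylogarithmic memory and to arbitrary horizons. Its upper bound is a direct combination of known ideas.

**Theorem 4.** *There is an absolute constant $C_1$ such that, for $n^{C_1}\le W\le2^n$, a $W$-responsive single-query algorithm with $O(\log^2W)$ bits has expected swap regret $O(|\mathcal I|/w)$ on every interval $\mathcal I$ of at least $W$ days.*

Thus full information and $n^{0.49}$ bits give the same rate as one query and polylogarithmic memory. On this step, the swap regret per day is set by the window and does not improve with the horizon. Taking $s=1$ and $W=n^2$ in Theorem 2 gives the following.

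**Corollary 5.** *Let $n^2\le T\le2^{n^{o(1)}}$. Every algorithm with at most $n^{0.49}$ bits and regret $\sqrt{n|\mathcal I|}\,\mathrm{polylog}(T)$ on all intervals, including that of [BGW+26], has worst-case swap regret $\Omega(T)$.*

This conflict is caused by memory. Restarting the Blum–Mansour algorithm every $n^{4/3}$ days gives an $n^2$-responsive algorithm with swap regret $T/n^{\Omega(1)}$.

We do not determine the rate at the threshold exponents themselves, where it lies between the two adjacent steps. We also do not optimize the $o(W)$ term in Theorem 1. Our single-query algorithms are consistent with the bandit lower bound of [DGS15], which concerns guarantees for all interval lengths at once, whereas here $W$ is known.

## 2 Technical Overview

### 2.1 Limits of Existing Approaches

**Multi-scale reductions stop at the first step.** The reductions of [DDFG24, PR24] run a base algorithm at $d$ time scales and obtain swap regret about $T/d$. Consecutive scales differ by the number of rounds the base algorithm needs. With $n^\beta$ bits this number is $n^{\Omega(1)}$ for every $\beta<1$ [SWXZ22], so only $O(w)$ scales fit into a window.

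**Existing hard instances run out of experts.** The lower bounds of [DDFG24, PR24] place a tree over the days and assign different experts to different branches. When $T\gg n$, experts must be reused consistently with a single map $\phi$, and the algorithm has time to learn that map.

### 2.2 The Algorithm

The telescoping argument behind multi-scale reductions works for any chain $\mathcal C_1,\dots,\mathcal C_m$ of classes of play sequences that are closed under swaps. If one can compete with $\mathcal C_j$ while playing inside $\mathcal C_{j+1}$, then a random $j$ gives swap regret about $T/m$.

We define the classes by how many *distinct* experts a sequence uses in blocks of various lengths. With $R=n^{1/s}$, we attach a time scale to each of the sizes $1,R,\dots,R^{s-1}$. To compete with $R^c$ experts that are reused over a long block, the algorithm plays from two sources. One is a fixed random sample of about $R^{c+1}$ experts. The other consists of experts that often beat this sample, and only about $R^c\cdot n/R^{c+1}=n^{1-1/s}$ such candidates need to be tracked. The cost of learning is passed on to the next size, so only the largest size has to shorten its time scale. The scales then behave like the digits of a counter, which gives a chain of length $\Theta(w\tau^{s-1})$.

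The implementation repeatedly samples and prunes, in the spirit of [KMVV15]. The idea of tracking experts that beat a random sample also appears in the algorithm of [PR23] against adaptive adversaries.

### 2.3 The Lower Bound

We use $m$ levels of experts with increasing rewards. On a typical day, each level has one active *needle* hidden among many active *decoys*. A fixed map sends every active decoy to the current needle of the next level. A responsive algorithm must often play active experts. If it cannot find the needles, it accumulates swap regret $\Omega(1/m)$ per day.

The current needle is selected by a few digits of the day number. A needle can be hidden only if its total number of competitors exceeds the memory. We move $s$ groups of digits in the order of a counter, which keeps about $n^{s/(s+1)}$ competitors in play at every level without exceeding $n$ experts.

The analysis uses information arguments for set disjointness [BJKS04]. Since needles are present in nearly all inputs, we plant a second needle and use symmetry, an idea related to [GW16]. A further difficulty is that the same secrets are reused for a long time. We handle this by erasing them at a random rate.

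## 3 Preliminaries

**Notation.** Logarithms are base two unless indicated, and days are numbered from $0$. A *$B$-block* is an interval $[kB,(k+1)B)$ with $k$ an integer. In the proofs, $\tilde O$ hides powers of $\log n$, and "with high probability" means with probability $1-n^{-\omega(1)}$. Distances between distributions are in total variation.

### 3.1 The Formal Description of the Model

An algorithm with memory $S$ carries at most $S$ bits from one day to the next. Our algorithms use fresh random bits. In the lower bound, the algorithm also gets the day number, an unlimited read-only random string, and unlimited computation within each day.

Our upper bounds control $\mathbb E\max_\phi\mathrm{Reg}$, while our lower bound applies to the smaller quantity $\max_\phi\mathbb E\,\mathrm{Reg}$. The lower bound therefore also covers mixed strategies, by sampling from them, and binary rewards, by independent randomized rounding.

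### 3.2 Concentration and Information Inequalities

**Proposition 3.1** ([BR94]). *Let $k\ge4$ be even, and let $X$ be a sum of $k$-wise independent $[0,1]$-valued variables with $\mathbb EX=\mu$. Then $\Pr[|X-\mu|\ge A]\le8((k\mu+k^2)/A^2)^{k/2}$.*

A *$q$-sample* contains each expert with a common probability in $[q,2q]$, $\Theta(\log n)$-wise independently. It is described by a hash function of $O(\log^2n)$ bits. By Proposition 3.1, with high probability it meets a fixed set $U$ in $O(q|U|+\log^2n)$ experts, and in at least one expert if $q|U|\ge\frac12\log^2n$.

We use two standard facts about information.

* **(I1)** If $V_1,\dots,V_N$ are independent, then $\sum_uI(V_u;Z)\le H(Z)$.
* **(I2)** By Pinsker's inequality, distance is at most $\sqrt{\mathrm{KL}}$. In particular, the law of $(X,V)$ is within $\sqrt{I(X;V)}$ of the product of its marginals. Conditioning on a value of $V$ that has probability at least $p$ moves the law of $X$ by at most $\sqrt{I(X;V)/p}$.

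Fact (I1) fails if we also reveal all the other variables, as a parity shows. It survives if they are revealed with random erasures. The following is a form of the area theorem from coding theory [AKB04].

**Lemma 3.2.** *Let $V_1,\dots,V_N$ be independent finite random variables, and let $Z$ take at most $2^S$ values. Independently of $(V,Z)$, draw $\theta$ uniformly from a subinterval of $[0,1]$ of length $\Delta$, and put each index in $F$ independently with probability $\theta$. Then*
$$\sum_uI\big(V_u;\,Z,\theta,F\setminus\{u\},V_{F\setminus\{u\}}\big)\le S/\Delta .$$

*Proof.* Let $f(A)=I(Z;V_A)\in[0,S]$. For $u\notin A$, the chain rule and independence give $f(A\cup\{u\})-f(A)=I(V_u;Z,V_A)$. Moreover,
$$\frac{d}{d\theta}\,\mathbb E[f(F)\mid\theta]=\sum_u\mathbb E\big[f(F\cup\{u\})-f(F\setminus\{u\})\mid\theta\big].$$
The integral of the left side over the interval is at most $S$. Divide by $\Delta$. ∎

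### 3.3 Hedge and EXP3

On $k$ arms with nonnegative losses $\ell_t$, Hedge with rate $\eta$ and distributions $p_t$ has regret at most $\eta^{-1}\ln k+\eta\sum_t\sum_ep_t(e)\ell_t(e)^2$ [FS97, ACFS02]. We use two consequences.

* **(H1)** With at most $n$ fully observed experts and $M\ge\log^2n$ rounds, the realized regret is $o(M)$ with high probability. This follows by adding Azuma's inequality.
* **(H2)** With $k\ge2$ arms, binary rewards, one query, and $k^8$ rounds, expected regret $3/k^2$ per round is achievable in $O(k\log k)$ bits. Explore a uniform arm with probability $k^{-2}$, and otherwise follow Hedge with $\eta=k^{-5}$ on the importance-weighted exploration losses. These have second moment at most $k^3$ and are stored as integer counts.

## 4 The Baseline: A Single-Query Algorithm with Polylogarithmic Memory

We prove Theorem 4 by combining the hierarchical bandit algorithm of Xu and Zhao [XZ21] with the telescoping argument of [DDFG24, PR24]. Let $k=\lceil\log W\rceil\le n$.

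**Lemma 4.1.** *For some $M\le n^{16}$, a single-query algorithm with $O(\log^2W)$ bits has expected regret at most $3M/k$ over $M$ rounds with binary rewards.*

*Proof.* Place the experts, with repetitions if necessary, at the leaves of a $k$-ary tree of height $q=\lceil\log_kn\rceil\le k$. A run of a leaf plays its expert once. A run of an internal node has $k^8$ phases. In each phase, (H2) chooses a child, the child performs a fresh run, and the reward in a uniformly random round of that run serves as feedback.

For the analysis, draw the randomness of every child in every phase beforehand. The node then faces a fixed binary sequence, so each level adds at most $3/k^2$ to the expected regret per round. A run of the root has $M=k^{8q}\le(nk)^8\le n^{16}$ rounds. Only one root-to-leaf path is stored, which takes $O(q(k\log k+\log M))=O(\log^2W)$ bits. ∎

**Finalizing the proof of Theorem 4.** Let $d=\lfloor w/32\rfloor$, and divide time into periods of $M^d\le\sqrt W$ days. In each period, draw $j\in\{0,\dots,d-1\}$ uniformly. Treat each $M^j$-block as one round, whose feedback is the randomly rounded reward on a random day of the block. Run Lemma 4.1 afresh on each $M^{j+1}$-block.

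Let $V_j$ be the largest reward in the period of a sequence that is constant on $M^j$-blocks. Every swap of our play earns at most $V_j$, and our expected reward is at least $V_{j+1}-3M^d/k$. Averaging over $j$, the expected swap regret in the period is at most
$$\frac{V_0-V_d}{d}+\frac{3M^d}{k}\le M^d\Big(\frac1d+\frac3k\Big).$$
On an interval $\mathcal I$ of at least $W$ days, the total is at most $|\mathcal I|(1/d+3/k)+2\sqrt W=O(|\mathcal I|/w)$. For large $C_1$ this is at most $|\mathcal I|/4$, so the algorithm is $W$-responsive. ∎

## 5 Achieving $T/(w\tau^{s-1})$ Swap Regret with $n^{1-1/s+\delta}$ Memory

We now prove Theorem 1. We first work in a model where time advances in *steps*, and before each step the algorithm names the experts whose rewards it will observe. At the end we simulate each step by $n^3$ single-query days.

### 5.1 The chain of classes

Fix $\delta>0$ with $1-1/s+\delta<\beta$. Let $R=n^{1/s}$ and $G=\max\{2,\lceil1/\delta\rceil\}$. Let $h\in[n^2,2n^2)$ and $M\in[\log^2n,2\log^2n)$ be powers of two, and put $H=h^G$.

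Let $D$ be the largest integer with $H^{sD+1}\le\sqrt T$, and let $d\le D$ be the largest integer with $H^{d+1}\le\sqrt W$. For large $C_0$ we have $D=\Theta(\tau)$, $d=\Theta(w)$, and $d\ge2$. A *period* is a block of $H^{sD+1}$ steps.

A *scale vector* is an integer vector $\lambda=(\lambda_0,\dots,\lambda_{s-1})$ with
$$2\le\lambda_0\le d+1,\qquad aD+2\le\lambda_a\le(a+1)D+1\quad(1\le a<s).$$
Its coordinates are strictly increasing. List the $m=dD^{s-1}$ scale vectors in decreasing lexicographic order. Note that $m$ is bounded independently of $n$.

**Definition 1** (The class $\mathcal C_j$). Let $\lambda$ be the $j$-th scale vector, $\kappa=\log^{8j}n$, and $A=M^{m-j}$. Call the $A$-blocks *atoms*. A sequence of experts on a period belongs to $\mathcal C_j$ if it is constant on atoms and the atoms can be colored with $0,\dots,s-1$ so that the atoms of each color $c$ use

* **(C1)** at most $\kappa R^c$ distinct experts in each $H^{\lambda_c}$-block, and
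* **(C2)** for every $a<c$, at most $\kappa R^a$ distinct experts in each $H^{\lambda_a-1}$-block.

Applying a map $\phi$ cannot increase the number of distinct experts on any set of atoms. Hence $\mathcal C_j$ is closed under swaps.

### 5.2 The algorithm

Fix $j<m$ with its parameters $\lambda,\kappa,A$. In the rest of this section, $t$ indexes atoms. We run an independent *cascade* for each color $c$.

The cascade has stages $\ell=0,\dots,\lfloor\log n\rfloor$. Put $\Delta_\ell=n/2^\ell$, and let $g(\ell)$ be the least integer $g\ge0$ with $\Delta_\ell\le n^{1+g\delta}/R^{c+1}$. Then $g(\ell)$ is nonincreasing and at most $G$.

Stage $\ell$ has an independent $\min\{1,\log^2n/\Delta_\ell\}$-sample $\mathcal X_\ell$, fixed for the period. It also has *marks* $a=0,\dots,c$, with lifetimes
$$B_{\ell,a}=H^{\lambda_a-1}\quad(a<c),\qquad B_{\ell,c}=H^{\lambda_c}/h^{g(\ell)}.$$
For every stage, mark, expert, and atom there is an independent coin of bias
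$$p_{\ell,a}=\kappa R^a\log^4n\cdot A/B_{\ell,a}<1.$$

> **Algorithm 1: the cascade for color $c$.** For each atom $t$, set $\mathcal U_t^0=[n]$. For each stage $\ell$ in increasing order:
>
> 1. For every $a$ such that $t$ begins a $B_{\ell,a}$-block, erase mark $a$ of this stage from all experts.
> 2. Call an expert *ready* if it holds all $c+1$ marks of this stage. The *pool* $\mathcal P_t^\ell$ is the set of ready experts in $\mathcal X_\ell$.
> 3. Let $\mathcal U_t^{\ell+1}$ be the set of ready experts in $\mathcal U_t^\ell$ whose total reward on atom $t$ strictly exceeds that of every member of $\mathcal P_t^\ell$.
> 4. For each $e\in\mathcal U_t^\ell$ and each $a$, give $e$ mark $a$ of this stage if its coin is heads.

The pools for an atom depend only on earlier atoms, so they are known when it begins. The sets $\mathcal U_t^\ell$ are never stored.

> **Algorithm 2: $\mathrm{ALG}_j$.** Run all $s$ cascades. In each atom, run Hedge afresh for $M$ rounds of $A/M$ steps each, over expert $1$ and the union of all pools.

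**Lemma 5.1.** *With high probability, the following hold in every cascade, for all stages, marks, atoms, and blocks.*

1. *$|\mathcal U_t^\ell|\le\Delta_\ell$, and the set produced by the last stage is empty.*
2. *For each $\ell'\ge\ell$, at most $O((\Delta_\ell/\Delta_{\ell'})\kappa R^a\log^6n)$ members of $\mathcal X_{\ell'}$ receive mark $a$ of stage $\ell$ in a $B_{\ell,a}$-block. Also, $|\mathcal X_\ell|=O(n\log^2n/\Delta_\ell)$.*
3. *In a $B_{\ell,a}$-block, each expert lies in $\mathcal U_t^\ell$ while lacking mark $a$ in line 2 on at most a $1/(\kappa R^a\log^2n)$ fraction of the atoms.*

*Proof.* The sets $\mathcal U_t^\ell$ are determined by the earlier stages. The marks of stage $\ell$ depend in addition only on that stage's coins. Both are therefore independent of $\mathcal X_{\ell'}$ for all $\ell'\ge\ell$.

For (1), use induction on $\ell$. If at most $\Delta_\ell/2$ experts of $\mathcal U_t^\ell$ are ready, then $|\mathcal U_t^{\ell+1}|\le\Delta_\ell/2$. Otherwise, with high probability $\mathcal X_\ell$ contains one of the $\lfloor\Delta_\ell/2\rfloor+1$ best of these ready experts on atom $t$, and the same bound follows. After the last stage the bound is less than one.

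For (2), a block contains at most $\Delta_\ell B_{\ell,a}/A$ pairs $(e,t)$ with $e\in\mathcal U_t^\ell$. By a Chernoff bound, at most $2\Delta_\ell\kappa R^a\log^4n$ of their coins are heads. Apply Proposition 3.1 to the set of marked experts and to $[n]$.

For (3), with high probability an expert receives the mark within its first $\log^2n/p_{\ell,a}$ appearances in $\mathcal U_t^\ell$ during the block. Divide by the number $B_{\ell,a}/A$ of atoms.

There are polynomially many events, so a union bound completes the proof. ∎

### 5.3 Memory analysis

**Lemma 5.2.** *With high probability, $\mathrm{ALG}_j$ can be implemented in $\tilde O(n^{1-1/s+\delta})$ bits, observing at most that many experts per step.*

*Proof.* Fix a cascade $c$ and a stage $\ell$. Call the $(B_{\ell,c}/h)$-blocks the *segments* of the stage. Call mark $c$ of stage $\ell'$ *persistent for $\ell$* if $\ell'\le\ell$ and $g(\ell')=g(\ell)$.

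All other marks of stages up to $\ell$ are erased at the start of every segment. Indeed, if $g(\ell')>g(\ell)$, then $B_{\ell',c}$ divides $B_{\ell,c}/h$. For $a<c$, the lifetime $H^{\lambda_a-1}\le H^{\lambda_c-2}$ also divides it.

At the start of each of its segments, each stage draws all its coins for mark $c$ in that segment and stores only the heads. Their expected number is $n\kappa R^c\log^4n/h\le1$, so there are at most $\log^2n$ with high probability. All other coins are drawn once, when needed.

During a segment, stage $\ell$ keeps a list. It consists of the members of $\mathcal X_\ell$ that either hold a persistent mark at the start of the segment or have a stored head for one during the segment. For each listed expert, we observe its rewards and maintain its marks in all stages up to $\ell$.

These marks are known when the segment begins. The nonpersistent ones have just been erased, and a member of $\mathcal X_\ell$ that holds a persistent mark has been listed ever since it received that mark. An unlisted member of $\mathcal X_\ell$ lacks mark $c$ of stage $\ell$ throughout the segment, so the list contains $\mathcal P_t^\ell$. At the end of each atom we therefore know the best reward in every pool. These values, together with a listed expert's own reward and marks, determine its membership in $\mathcal U_t^0,\dots,\mathcal U_t^\ell$. Its marks can thus be updated exactly.

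By Lemma 5.1(2), the list has size $\tilde O(R^c\max_{\ell'}\Delta_{\ell'}/\Delta_\ell)$, where $\ell'$ ranges over the stages with $g(\ell')=g(\ell)$. The ratio is at most $n/R^{c+1}$ if $g(\ell)=0$, and at most $n^\delta$ otherwise. The size is therefore
$$\tilde O(n/R+n^\delta R^{s-1})=\tilde O(n^{1-1/s+\delta}).$$
There are $O(\log n)$ lists, and Hedge needs one counter per pool member. ∎

If the memory bound is about to be exceeded, the algorithm plays expert $1$ for the rest of the period. This has negligible probability.

### 5.4 Regret analysis

Let $V_j$ be the largest reward of a sequence in $\mathcal C_j$ on the current period.

**Lemma 5.3.** *With high probability, $\mathrm{ALG}_j$ earns at least $V_j-o(H^{sD+1})$ in the period. Its regret to every expert on every $H^{d+1}$-block is $o(H^{d+1})$.*

*Proof.* Take a sequence $(e_t)\in\mathcal C_j$ and an atom $t$ of color $c$. By Lemma 5.1(1), cascade $c$ has a stage with $e_t\in\mathcal U_t^\ell\setminus\mathcal U_t^{\ell+1}$. Either a member of $\mathcal P_t^\ell$ earns at least as much as $e_t$ on this atom, or $e_t$ lacks some mark $a$ of this stage. In the latter case, charge the atom to $(c,\ell,a)$.

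The atoms of color $c$ use at most $\kappa R^a$ experts in each $B_{\ell,a}$-block. This is (C2) for $a<c$, and it follows from (C1) for $a=c$. By Lemma 5.1(3), each triple is charged for at most a $1/\log^2n$ fraction of the atoms. There are $O(\log n)$ triples, so an $o(1)$ fraction of the atoms is charged. Fact (H1) gives the first claim.

For a fixed expert, give every atom color $0$. All lifetimes in cascade $0$ divide $H^{d+1}$, so the same argument applies to each $H^{d+1}$-block separately. ∎

**Lemma 5.4.** *With high probability, the play of $\mathrm{ALG}_j$ belongs to $\mathcal C_{j+1}$.*

*Proof.* The play is constant on $(A/M)$-blocks, which are the atoms of $\mathcal C_{j+1}$. Give color $0$ to those on which expert $1$ is played. Assign every other one to a pool containing the played expert, say that of stage $\ell$ in cascade $c$. Give it the provisional color $c$ if $g(\ell)=0$, and $c+1$ otherwise.

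By Lemma 5.1(2), for every $a\le c$ this stage supplies $O(\kappa R^a\log^6n)$ distinct experts in each $B_{\ell,a}$-block. Up to the factor $O(\log^6n)$, we obtain the following for the vector $\lambda$.

* If $g(\ell)=0$, these are exactly (C1) and (C2) for color $c$.
* If $g(\ell)\ge1$, they imply (C2) for color $c+1$, since $H^{\lambda_c-1}$ divides $B_{\ell,c}$. Also $\Delta_\ell>n/R^{c+1}$, so $|\mathcal X_\ell|=O(R^{c+1}\log^2n)$. This gives (C1) for color $c+1$ when $c+1<s$.

Sum over the stages and cascades. With $\kappa'=O(\kappa\log^7n)$ in place of $\kappa$, colors $0,\dots,s-1$ satisfy both conditions and color $s$ satisfies (C2).

Let $\lambda'$ be the next scale vector, and let $a$ be the first coordinate where it differs from $\lambda$. Then $\lambda'_a\le\lambda_a-1$. Replace every color greater than $a$ by $a$. The conditions for smaller colors are unchanged. Each merged color uses at most $\kappa'R^a$ experts in an $H^{\lambda_a-1}$-block, and hence in an $H^{\lambda'_a}$-block. Each also satisfies (C2) at the unchanged coordinates below $a$. The new coloring therefore satisfies both conditions for $\lambda'$ with parameter $(s+1)\kappa'\le\log^{8(j+1)}n$. ∎

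**Finalizing the proof of Theorem 1.** In each period, run $\mathrm{ALG}_j$ for a uniform $j\in[m-1]$. By Lemma 5.4 and closure under swaps, with high probability every swap of the play earns at most $V_{j+1}$. By Lemma 5.3, the expected swap regret in the period is at most
$$\frac1{m-1}\sum_{j=1}^{m-1}(V_{j+1}-V_j)+o(H^{sD+1})\le\Big(\frac1{m-1}+o(1)\Big)H^{sD+1}.$$

To use one query, let each step consist of $n^3$ days. On each day, explore a uniformly random expert with probability $1/n$, and otherwise play the expert chosen for the step. Estimate each expert's average reward in the step by summing its exploration rewards, rounded to multiples of $1/n$, dividing by $n$, and truncating at $1$. By Bernstein's inequality, with high probability all estimates are accurate to within $n^{-1/3}$, and at most a $2/n$ fraction of each step is spent exploring.

The table of estimates depends only on the rewards and the exploration coins. It is therefore an oblivious input to the algorithm above, which stores only the entries it asks to observe. Passing between this table and the true rewards changes regret by $o(1)$ per day, simultaneously for all maps.

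The last incomplete period has at most $n^3\sqrt T=o(T)$ days. The expected swap regret is thus $O(T/m)=O(T/(w\tau^{s-1}))$. Finally, all but $2n^3\sqrt W=o(W)$ days of any window lie in complete blocks of $H^{d+1}$ steps. Lemma 5.3 and a union bound give sliding-window regret $o(W)$. ∎

## 6 A Matching Lower Bound with Full Information

We now prove Theorem 2. Choose an integer $\rho\ge8$ with $\frac{s\rho-7}{(s+1)\rho+1}>\beta$. In this section, set
$$L=\big\lfloor n^{1/((s+1)\rho+1)}\big\rfloor,\qquad R=L^\rho,\qquad N=R^s.$$
For large $n$, the memory satisfies
$$S\le N/L^7.\tag{2}$$

Let $D=\lceil\log_LT\rceil$ and $d=\lceil\log_LW\rceil$. We define rewards on $L^D\le LT$ days and use the first $T$ of them. For the analysis, the algorithm continues arbitrarily after day $T-1$. Write each day in base $L$ as $t=(t_1,\dots,t_D)$, most significant digit first. For $J\subseteq[D]$, let $t_J$ be the tuple of digits in positions $J$.

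### 6.1 The hard distribution

**Levels.** Each level is described by positions $(p_1,\dots,p_s)$, and level $1$ has positions $(D-d,0,\dots,0)$. The *key* of a level is the set of digit positions
$$J=[D]\cap\bigcup_{a=1}^s(p_a-\rho,\,p_a].$$
Let $q$ be the largest index such that $q=1$ or $p_q<p_{q-1}-\rho$, and put $h=p_q+1$. If $h=D+1$, this level is the last. Otherwise the next level has positions $(p_1,\dots,p_{q-1},p_q+1,0,\dots,0)$.

The position vectors increase lexicographically, with $D-d\le p_1\le D$ and $0\le p_a\le D$. The number $m$ of levels therefore satisfies
$$m\le(d+1)(D+1)^{s-1}=O(w\tau^{s-1}).\tag{3}$$
By choosing $c_0$ small, we may assume $m^2=o(L)$.

The update preserves the inequalities $p_a\le\max\{0,p_{a-1}-\rho\}$. By the choice of $q$, equality holds for every $a>q$. It follows that $J=J^-\cup J^+$, where
$$J^-=[D]\cap[\,h-(s-q+1)\rho,\;h),\qquad J^+\subseteq(h,D],\qquad|J^+|=(q-1)\rho.$$
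Put $G=J^+\cup([D]\cap(h-\rho,h))$. Then $G\subseteq J$, and the key of the next level is $G\cup\{h\}$.

**Gadgets.** For each value of $t_G$, the level has its own *gadget*, a set of $k=N/R^{q-1}\ge L^8$ experts. All gadgets are disjoint. A level uses at most $R^qk=R^{s+1}$ experts, so all levels together use at most $LR^{s+1}\le n$.

**Rounds, slots, and passes.** For a given level, a *round* is a maximal interval on which the digits before position $h$ are constant. Except at the last level, digit $h$ splits a round into consecutive *slots* $1,\dots,L$. A *pass* is a maximal interval on which the digits before position $h-(s-q+1)\rho$ are constant. The description of $J$ gives two facts.

* **(F1)** In a round, $t_J$ takes $R^{q-1}$ values, equally often. They correspond to distinct gadgets, which contain $N$ experts in total.
* **(F2)** In a pass, all values of $t_J$ occur equally often, and each occurs in just one round. If there is more than one pass, there are exactly $N$ values.

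**Random choices.** Each level makes the following choices independently.

1. For every value $v$ of $t_J$, draw a *needle* $b_v$ uniformly from the gadget $v_G$. For every expert $u$, draw $\sigma_u$ uniformly from $[L]$. These choices are permanent.
2. In each pass, draw $\gamma$ uniformly from $[0,L^{-2}]$. Each needle is independently *absent* for the pass with probability $\gamma$, and is otherwise *present*.
3. In each round, draw $\theta$ uniformly from $[1/3,2/3]$. Independently for every expert $u$, set $Y_u=\sigma_u$ with probability $\theta$ and $Y_u=0$ otherwise.

**Rewards.** The *current needle* on day $t$ is $b_{t_J}$. It is active if it is present. Except at the last level, an expert $u$ in gadget $t_G$ is also active, as a *decoy*, if $Y_u$ is the slot of $t$. Active experts of level $j$ earn $\frac34+\frac j{4m}$. All other experts earn $0$.

**The swap.** Let $u$ belong to level $j<m$. Its gadget and its slot $\sigma_u$ specify a value of $t_{G\cup\{h\}}$, and hence a needle of level $j+1$. Let $\phi(u)$ be that needle, and let $\phi$ fix all other experts. Whenever $u$ is an active decoy, $\phi(u)$ is the current needle of the next level.

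### 6.2 The analysis: needles are rarely played

Fix a level. Condition on the algorithm's random string and on the choices of all other levels. The algorithm is then deterministic, and its only random input is this level's sequence of active sets.

We first show that earlier passes reveal little about a typical needle. Fix a pass and a value $v$. Let $E_v$ consist of the memory state at the start of the pass, all of $\sigma$, the rate $\gamma$, the presence indicators of the other needles, and the identities of those other needles that are present. Put $\eta_v=\sqrt{I(b_v;E_v)}$.

**Lemma 6.1.** *In every pass, the average of $\eta_v$ is at most $L^{-2}$.*

*Proof.* In the first pass the initial state is constant, so $\eta_v=0$. In any later pass there are $N$ needles, by (F2). Apply Lemma 3.2 conditionally on $\sigma$, taking $F$ to be the set of present needles. This gives $\sum_v\eta_v^2\le SL^2$. The claim follows from Cauchy–Schwarz and (2). ∎

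Next we show that the algorithm barely notices a second needle. Suppose the level is not the last, and fix a round. Let $\mathcal N$ consist of all needles, their presence indicators in this pass, and this round's $\theta$. Let $Y$ range over the $N$ experts in (F1). Given $\mathcal N$, the $Y_u$ are independent, and each value in $\{0,\dots,L\}$ has probability at least $1/(3L)$.

Write $\Pr_{u,x}$ for the law obtained by drawing $\mathcal N$ as usual and then conditioning on $Y_u=x$. For $A\subseteq[L]$, the *run $[u,A]$* starts from the true state at the beginning of the round, but makes $u$ a decoy in exactly the slots $A$, on the days of its gadget. Everything else is unchanged. Let $i_t[u,A]$ be its play on day $t$.

**Lemma 6.2.** *There are numbers $\delta_u$, with average at most $10L^{-2}$ over the $N$ experts of the round, with the following property. For every day $t$ in a slot $x$, the law of $(\mathcal N,i_t[u,[L]])$ is within $\delta_u$ of the law of $(\mathcal N,i_t)$ under $\Pr_{u,x}$.*

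*Proof.* Let $Z_0$ be the state at the start of the round, and let $Z_y$ be the state after slot $y$. Let $Y^{>y}$ be the vector with entries $Y_u\mathbf 1[Y_u>y]$. Define
$$\alpha_u=I(Y_u;Z_0,Y_{-u}\mid\mathcal N),\qquad\alpha_{u,y}=I(Y_u;Z_y\mid Y^{>y},\mathcal N).$$
We claim that
$$\sum_u\alpha_u\le3S,\qquad\sum_u\alpha_{u,y}\le S.\tag{4}$$
For the first bound, let $F=\{u:Y_u\ne0\}$. The variable $Y_u$ is a function of $\sigma_u$ and the indicator of $u\in F$. Given $\mathcal N$, this indicator is independent of $(Z_0,\sigma,F\setminus\{u\})$. Hence
$$\alpha_u\le I\big(\sigma_u;Z_0,F\setminus\{u\},\sigma_{F\setminus\{u\}}\mid\mathcal N\big).$$
Apply Lemma 3.2 with $\Delta=1/3$, conditionally on the needles and their presence. The second bound follows from (I1), since the $Y_u$ remain independent given $(Y^{>y},\mathcal N)$.

We now make two comparisons.

**(a)** By (I2) and concavity of the square root, the law of $(\mathcal N,Z_0,Y_{-u})$ under $\Pr_{u,y}$ is within $\sqrt{3L\alpha_u}$ of its true law. Therefore the run $[u,\{y\}]$ is within this distance of the unmodified run under $\Pr_{u,y}$, jointly with $(\mathcal N,Y_{-u})$. The same holds for the run $[u,\emptyset]$ and $\Pr_{u,0}$.

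**(b)** Fix $\mathcal N$. Let $P_z$ and $P_{\le y}$ be the laws of $(Z_y,Y^{>y}_{-u})$ given $Y_u=z$ and given $Y_u\le y$, respectively. The vector $Y^{>y}$ determines $Y_u$ when $Y_u>y$, and $Y_u$ is independent of $Y_{-u}$. Thus $\alpha_{u,y}$ is the average over $\mathcal N$ of
$$\sum_{z=0}^y\Pr[Y_u=z\mid\mathcal N]\;\mathrm{KL}(P_z\,\|\,P_{\le y}).$$
By Pinsker's inequality, the laws of $(\mathcal N,Z_y,Y^{>y}_{-u})$ under $\Pr_{u,0}$ and $\Pr_{u,y}$ are within $2\sqrt{3L\alpha_{u,y}}$.

For $y<x$, compare the runs with $A=\{y,\dots,L\}$ and $A=\{y+1,\dots,L\}$. Through slot $y$ they coincide with the runs $[u,\{y\}]$ and $[u,\emptyset]$. In both, the play on day $t$ is the same function of $\mathcal N$, the state after slot $y$, and $Y^{>y}_{-u}$. By (a) and (b), the two plays, jointly with $\mathcal N$, are within $2\sqrt{3L\alpha_u}+2\sqrt{3L\alpha_{u,y}}$.

Summing over $y<x$ takes us from $A=[L]$ to $A=\{x,\dots,L\}$. On day $t$ the latter run agrees with $[u,\{x\}]$, to which we apply (a) once more. We may therefore take
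$$\delta_u=2\sum_{y=1}^L\Big(\sqrt{3L\alpha_u}+\sqrt{3L\alpha_{u,y}}\Big).$$
By (4), Cauchy–Schwarz, and (2), its average is at most $2L(3+\sqrt3)\sqrt{LS/N}\le10L^{-2}$. ∎

**Lemma 6.3.** *For each level, the expected number of days on which the algorithm plays the current needle is $O(T/L)$.*

*Proof.* Fix a day $t$, and write $v=t_J$ and $b=b_v$. At the last level, a round is a single day and there are no decoys. Thus $i_t$ is determined by $E_v$, and (I2) gives $\Pr[i_t=b]\le1/k+\eta_v$.

At any other level, let $x$ be the slot of $t$. Draw $u$ uniformly and independently from gadget $t_G$, and put $\bar\delta_t=\mathbb E_u\delta_u$. The indicator of $i_t=b$ is one bit. Applying (I1) and (I2) to it, conditionally on $\mathcal N$, and then using Lemma 6.2, we get
$$\Pr[i_t=b]\le\mathbb E_u\Pr\nolimits_{u,x}[i_t=b]+\sqrt{3L/k}\le\Pr\big[i_t[u,[L]]=b\big]+\bar\delta_t+\sqrt{3L/k}.\tag{5}$$

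For experts $e,e'$ in this gadget, let $f(e,e')$ be the play on day $t$ if needle $v$ is omitted and both $e$ and $e'$ are made active on all days of their gadget in this round. The function $f$ is symmetric. By (F2), it is determined by $E_v$ and the coins of choice 3 in this pass, and those coins are independent of $(b,E_v)$. So the law of $(f,b,u)$ is within $\eta_v$ of a law in which $b$ and $u$ are independent, uniform, and independent of $f$. It follows that
$$\Pr[f(b,u)=b]\le\Pr[f(b,u)=u]+2\eta_v.$$
Unless needle $v$ is absent, $f(b,u)=i_t[u,[L]]$. Therefore
$$\Pr\big[i_t[u,[L]]=b\big]\le\Pr\big[i_t[u,[L]]=u\big]+2\eta_v+2L^{-2}.\tag{6}$$

Finally, $\Pr_{u,x}$ gives every event at most $3L$ times its true probability. Using Lemma 6.2 again,
$$\Pr\big[i_t[u,[L]]=u\big]\le\mathbb E_u\Pr\nolimits_{u,x}[i_t=u]+\bar\delta_t\le3L/k+\bar\delta_t.\tag{7}$$

Since $k\ge L^8$, inequalities (5)–(7) give $\Pr[i_t=b]\le2\bar\delta_t+2\eta_v+O(L^{-2})$. Now average over all $L^D$ days. By (F1) and Lemma 6.2, the average of $\bar\delta_t$ is $O(L^{-2})$. By (F2) and Lemma 6.1, so is the average of $\eta_v$. At every level, the expected count is thus $O(L^{D-2})=O(T/L)$. ∎

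### 6.3 Regret analysis

**Lemma 6.4.** *A $W$-responsive algorithm plays an active expert on at least $T/12$ of the first $T$ days in expectation.*

*Proof.* The key of level $1$ lies in the first $D-d$ digits, so its current needle is constant on each $L^d$-block. Since $L^d\ge W$, we can choose disjoint windows of $W$ days, each inside one such block, that cover at least $T/4$ of the first $T$ days. Indeed, if $T\ge L^d$, complete blocks cover half the horizon and windows cover half of each block. Otherwise the horizon lies in a single block.

On each chosen window, this needle earns at least $\frac34(1-L^{-2})W$ in expectation. Apply responsiveness to each outcome of the construction. The algorithm's expected reward on the window is at least $\frac34(1-L^{-2})W-W/4\ge W/3$. Only active experts earn anything, and they earn at most $1$ per day. ∎

**Finalizing the proof of Theorem 2.** Call a day *bad* if, at some level, the current needle is absent or is played. By Lemma 6.3, the expected number of bad days is $O(mT/L)$.

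Consider a day that is not bad. If the played expert is active, it is a decoy, and $\phi$ sends it to the active needle of the next level. The swap gains exactly $1/(4m)$. If the played expert is inactive, its reward is $0$ and the swap loses nothing. On a bad day the swap loses at most $1$. By Lemma 6.4 and $m^2=o(L)$,
$$\mathbb E\,\mathrm{Reg}([0,T),\phi)\ge\frac1{4m}\cdot\frac T{12}-O\Big(\frac{mT}L\Big)\ge\frac T{50m}.$$
Some outcome of the construction attains this bound. It fixes both the reward sequence and $\phi$ independently of the algorithm's randomness. Substituting (3) completes the proof. ∎

## References

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[ACNS23] A. Aamand, J. Chen, H. Nguyen, S. Silwal. Improved space bounds for learning with experts. arXiv:2303.01453.

[AKB04] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.

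[BGW+26] V. Braverman, S. Garg, C. Wang, D. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[BM07] A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.

[BR94] M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.

[DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. *STOC*, 2024. arXiv:2310.19786.

[DGS15] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[GW16] M. Göös, T. Watson. Communication complexity of set-disjointness for all probabilities. *Theory of Computing*, 2016.

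[HM00] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

[KMVV15] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. *ACM Trans. Parallel Comput.*, 2015.

[LZC+24] Z. Lu, Q. Zhang, X. Chen, F. Zhang, D. Woodruff, E. Hazan. Adaptive regret for bandits made possible: two queries suffice. *ICLR*, 2024. arXiv:2401.09278.

[PR23] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023. arXiv:2303.01673.

[PR24] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024. arXiv:2310.19647.

[PZ23] B. Peng, F. Zhang. Online prediction in sub-linear space. *SODA*, 2023. arXiv:2207.07974.

[SWXZ22] V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. *STOC*, 2022. arXiv:2204.09837.

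[XWH+26] S. Xing, K. Wu, H. He, Y. Guo, Y. Shi. Agentic group evolution for frontier scientific discovery. arXiv:2612.00750, Appendix D.

[XZ21] X. Xu, Q. Zhao. Memory-constrained no-regret learning in adversarial multi-armed bandits. *IEEE Trans. Signal Process.*, 2021. arXiv:2002.11804.
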